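# Testing Scattered Heavy Tails: A Staircase of Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliakbarpour, Biswas, Ravichandran and Rubinfeld call a monotone density heavy-tailed if its hazard rate falls at rate $\alpha$ on an interval of mass $\rho$. They give a tester for smooth densities, and they show that testing can become impossible when the interval is replaced by arbitrarily many pieces. We determine the cost of $k$ pieces, for monotone densities bounded by $1$ and with no smoothness assumption. The answer is not a single power of $k$. For every $\alpha$ there are thresholds $\rho_1>\rho_2>\cdots\to0$ such that the sample complexity is $\Theta(k^{3-1/m})$ when $\rho_m<\rho<\rho_{m-1}$, and is bounded independently of $k$ when $\rho>\rho_1$. We characterize the thresholds by a moment problem and give their asymptotics. The first one, which equals $1/(1+\alpha)$ for $\alpha\le1$, is the exact boundary of testability for arbitrarily scattered heavy tails.

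## 1 Introduction

The hazard rate of a distribution with density $f$ and CDF $F$ is $h=f/(1-F)$. It is constant for the exponential distribution, so its slope gives a local measure of tail weight. Aliakbarpour, Biswas, Ravichandran and Rubinfeld [ABRR23] turned this into a property testing problem. A distribution is *light-tailed* if $h$ is non-decreasing, and *$(\alpha,\rho)$-heavy-tailed* if $h$ falls at rate at least $\alpha$ on an interval of mass at least $\rho$. For bounded, monotone and suitably smooth densities, they distinguish the two cases with finitely many samples.

**Scattered heavy tails.** The same paper considers *scattered* heavy tails, for which the mass $\rho$ may be spread over any number of intervals. Its hardness theorem states that no finite number of samples suffices when $\alpha<0.0043$ and $\rho<0.5$. These results concern one interval and unboundedly many. We ask what happens in between:

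> How many samples does it take to detect a heavy tail that is scattered over $k$ intervals?

The hardness proof in [ABRR23] uses order $n^2$ pieces against $n$ samples, so it gives a lower bound of $\Omega(\sqrt k)$.

**Our Setting.** As in [ABRR23], densities are non-increasing on $[0,\infty)$ and bounded by a constant, which we scale to $1$. We assume no smoothness. The tester knows neither the positions nor the lengths of the intervals. We fix $\alpha$ and $\rho$ and study the dependence on $k$.

**Our Contributions.** The exponent of $k$ depends on $\alpha$ and $\rho$, and it moves in discrete steps.

**Theorem 1.1 (informal statement).** *For every $\alpha>0$ there is a strictly decreasing sequence $\rho_m(\alpha)\to0$ with the following properties. If $\rho>\rho_1$, a bounded number of samples suffices, however scattered the heavy region is. If $\rho_m<\rho<\rho_{m-1}$ with $m\ge2$, the sample complexity is $\Theta(k^{3-1/m})$.*

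Thus, as the heavy mass shrinks, the exponent runs through
$$0,\quad \tfrac52,\quad \tfrac83,\quad \tfrac{11}4,\quad \tfrac{14}5,\ \dots$$
For example, take $\alpha=1$. The sample complexity is $\Theta(k^{5/2})$ at $\rho=0.4$, it is $\Theta(k^{8/3})$ at $\rho=0.21$, and it is $\Theta(k^{11/4})$ at $\rho=0.145$.

We also show that $\rho_1(\alpha)=1/(1+\alpha)$ for $\alpha\le1$. At $\alpha=0.0043$, the impossibility result of [ABRR23] therefore extends from $\rho<0.5$ to $\rho<0.9957\ldots$, and it fails above that value.

Our results do not determine the rate when $\rho$ equals one of the thresholds, and we do not track how the constants depend on $\alpha$ and $\rho$.

**Our Approach.** We rescale the proxy $S(z)$ of [ABRR23] to $R(z)=(1-z)/S(z)$. Monotonicity of the density says that $R\ge0$, and a light tail says that $R\le1$. On the heavy region, $R$ exceeds $1$.

Measuring $R$ on a bucket of mass $1/k$ takes about $k^3$ samples. With $k^{3-1/m}$ samples each individual measurement is mostly noise. However, we can still estimate the first $m$ moments of the values of $R$ across a window of $\Theta(k)$ buckets. Our tester checks whether these could be the moments of a law on $[0,1]$. The threshold $\rho_m$ is the largest heavy mass that can pass this check in every window.

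For the lower bound, we draw the values of $R$ from two laws with matching moments. The usual choice would be independent draws, but $R$ controls the *derivative* of the density. Independent values would add up to a random walk, which is visible at scales much larger than a bucket. We instead use $m$-wise independent values whose empirical distribution is nearly correct for every outcome. This lets us cancel the drift within blocks containing a constant number of cells, and no logarithmic factor is lost.

**Summary of our contributions:**

- We determine the sample complexity in $k$, up to constants, for every $\alpha$ and every $\rho$ other than the thresholds (Theorem 4.1).
- We give a variational formula for the thresholds, explicit interlacing bounds, and their exact asymptotics (Theorem 3.1).
- We locate the boundary of testability for arbitrarily scattered heavy tails (Theorems 4.1 and 5.1).
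- We show that the staircase comes from monotonicity of the density. Without that assumption the exponent is always $3$ (Proposition 5.2).

**Related Work.** The closest work is [ABRR23], from which we take the model, the proxy and the equal-weight buckets. Tests for local decreases of a hazard rate appear in [GH04, HVK05, DW08]. These works do not give the minimax cost of detecting many decreases that are individually invisible. Testing monotone hazard rate in total variation distance on a finite domain is studied in [ADK15, CDGR16].

The exponent $5/2$ corresponds to Ingster's goodness-of-fit rate for Lipschitz functions [Ing93]. At the other end, Juditsky and Nemirovski [JN02] showed that testing monotonicity of a Hölder signal in $L_r$ distance is as hard as estimating the signal, up to logarithms. Proposition 5.2 is an analogue of their result.

Exponents containing $1/m$ are known for functionals of a *prescribed* degree $m$. Examples are even $L_m$ norms [LNS99], the corresponding tolerant tests [KMWB25], and Rényi entropy of integer order [AOST15]. No degree appears in the statement of our problem. It is selected by $\alpha$ and $\rho$, and every degree occurs.

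Moment matching, unbiased estimation of polynomials and the extremal use of Chebyshev polynomials are standard; see [LNS99, RRSS09, WY19]. Generating bounded independence from random polynomials goes back to [Jof74], and balancing their values by character sums is classical in coding theory. Bounded independence with restricted sums is studied for bits in [BHLV16].

## 2 Preliminaries

**Notation.** Let $\mathcal D$ be the class of non-increasing, right-continuous densities on $[0,\infty)$ with $f\le1$. A general bound $f\le\beta$ reduces to this case by rescaling, which replaces $\alpha$ by $\alpha/\beta^2$. We write $\bar F=1-F$ and consider $h=f/\bar F$ on $\{F<1\}$. For $z\in[0,1)$ and $x=F^{-1}(z)$, put
$$L(z)=\frac1{f(x)},\qquad \sigma(z)=(1-z)L(z)=\frac1{h(x)}.$$
Then $L\ge1$ is non-decreasing and $F^{-1}(z)=\int_0^zL$. We write $\delta_t$ for the point mass at $t$ and $T_m$ for the Chebyshev polynomial of degree $m$. Distances in $\mathbb R^m$ are in the maximum norm.

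**Defining "Heavy-Tailed on $k$ Intervals."**

**Definition 2.1.** A density is *light-tailed* if $h$ is non-decreasing. For $\alpha>0$ and $0<\rho<1$, it is *$(\alpha,\rho,k)$-heavy-tailed* if there are at most $k$ disjoint intervals, of total mass at least $\rho$, on each of which $h(x)+\alpha x$ is non-increasing. We allow $k=\infty$, meaning countably many intervals.

The cases $k=1$ and $k=\infty$ are the two definitions of [ABRR23], phrased without derivatives.

**Problem Statement.** Let $n^*(\alpha,\rho,k)$ be the least number of i.i.d. samples with which a tester can distinguish light-tailed members of $\mathcal D$ from $(\alpha,\rho,k)$-heavy-tailed ones, with success probability at least $9/10$ on each. Implied constants may depend on $\alpha$, $\rho$ and $m$, but never on $k$ or $f$.

**Tools.** We use three published inequalities.

1. *Dvoretzky–Kiefer–Wolfowitz (DKW)* [Mas90]. The empirical CDF of $n$ samples satisfies $\Pr[\sup|F_n-F|>t]\le2e^{-2nt^2}$.
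2. *Weil* [LN97, Theorem 5.38]. If $q$ is prime and $p\in\mathbb F_q[t]$ has degree $m$ with $1\le m<q$, then $\big|\sum_{j\in\mathbb F_q}e^{2\pi i p(j)/q}\big|\le(m-1)\sqrt q$.
3. *Erdős–Turán* [KN74, Chapter 2]. There is an absolute constant $C$ such that, for all $U_1,\dots,U_q\in[0,1)$, every interval $I\subseteq[0,1)$ and every integer $H\ge1$,
$$\left|\frac{\#\{j:U_j\in I\}}q-|I|\right|\le C\left(\frac1H+\sum_{t=1}^H\frac1t\Big|\frac1q\sum_je^{2\pi i tU_j}\Big|\right).$$

## 3 A Proxy for Scattered Tail Weight

### 3.1 The Proxy and Its Moments

The proxy of [ABRR23] is $S=L/L'$. For almost every $z$, with $x=F^{-1}(z)$, define
$$R(z)=\frac{(1-z)L'(z)}{L(z)}=\frac{-f'(x)\bar F(x)}{f(x)^2}=1-\frac{h'(x)}{h(x)^2}.\tag{1}$$
Therefore
$$f'\le0\iff R\ge0,\qquad h'\ge0\iff R\le1,\qquad h'\le-\alpha\iff R\ge1+\alpha\sigma^2.\tag{2}$$

Let $\mathcal M_m$ be the convex hull of $\{(t,t^2,\dots,t^m):0\le t\le1\}$. It is compact, and it has non-empty interior because the curve lies in no hyperplane.

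**Definition 3.1.** A finitely supported law $Q$ on $[0,\infty)$ is *$m$-light* if the vector of its first $m$ moments lies in $\mathcal M_m$. Equivalently, some finitely supported law $P$ on $[0,1]$ has the same first $m$ moments.

We think of $Q$ as the law of the values of $R$ near one quantile. Different quantiles interact: the mean of $R$ drives the evolution of $\sigma$, and $\sigma$ sets the heavy level in (2).

**Definition 3.2.** An *$m$-profile* is a family $\mathbf Q=(Q_z)_{0\le z<1}$ of $m$-light laws that is constant on each of finitely many intervals partitioning $[0,1)$. With $\mu(z)$ the mean of $Q_z$, put
$$\sigma_{\mathbf Q}(z)=(1-z)\exp\int_0^z\frac{\mu(s)}{1-s}\,ds,\qquad V_\alpha(\mathbf Q)=\int_0^1Q_z\big[\,1+\alpha\sigma_{\mathbf Q}(z)^2,\infty\big)\,dz.$$
The *$m$-th threshold* is $\rho_m(\alpha)=\sup V_\alpha(\mathbf Q)$, taken over all $m$-profiles.

Since $0\le\mu\le1$, we always have $1-z\le\sigma_{\mathbf Q}(z)\le1$. To describe the thresholds, define
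$$r_m(a)=\frac2{1+T_m(1+2a)},\qquad \psi_m(\alpha)=\max_{0\le v\le1}v\,r_m(\alpha v^2).$$

**Theorem 3.1.** *Each $\rho_m$ is continuous on $(0,\infty)$, and for $m\ge1$,*
$$\psi_m(\alpha)\le\rho_m(\alpha)\le\max_{0\le v\le1}\frac{v\,r_{m-1}(\alpha v^2)}{1+\alpha v^2}<\psi_{m-1}(\alpha).\tag{3}$$
*In particular, $\rho_m(\alpha)$ is strictly decreasing in $m$. Moreover,*
$$\rho_1(\alpha)=\begin{cases}1/(1+\alpha),&\alpha\le1,\\ 1/(2\sqrt\alpha),&\alpha\ge1,\end{cases}\qquad\quad \lim_{m\to\infty}m\sqrt\alpha\,\rho_m(\alpha)=\max_{s>0}\frac s{\cosh^2s}=0.4477\ldots$$

The proof is in Appendix A. The bounds (3) determine the step on which a pair $(\alpha,\rho)$ lies to within one, and sometimes exactly. For $\alpha=1$ they give $0.229<\rho_2<0.325$, $0.150<\rho_3<0.202$ and $\rho_4<0.142$. This yields the examples in the introduction.

### 3.2 The Proxy in Terms of Buckets

Let $K$ be the number of buckets. Draw $n\ge K^{5/2}$ samples, set $x_0=0$, and let $x_i$ be the $\lceil in/K\rceil$-th smallest sample for $1\le i<K$. Write $z_i=F(x_i)$. We call the grid *good* if $|z_i-i/K|\le K^{-9/8}$ for all $i$. By DKW, this has probability $1-o(1)$ as $K\to\infty$.

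Bucket $i$ is $[x_i,x_{i+1})$. Its length $\ell_i$ is known to the tester. Its mass $w_i$ is unknown, but equals $(1+o(1))/K$ on a good grid. The ratio $L_i=\ell_i/w_i$ is the average of $L$ over $[z_i,z_{i+1})$, so $1\le L_0\le L_1\le\cdots$.

Put $u_i=1-i/K$ and $c_i=\ell_i/\ell_{i+1}$. Our discrete version of (1) is
$$R_i=K^2u_i\,(w_i-c_iw_{i+1})=(Kw_i)\,Ku_i\Big(1-\frac{L_i}{L_{i+1}}\Big)\ \ge0.\tag{4}$$
The first expression is linear in the unknown masses, so its powers have unbiased estimators.

Write $K=JB$, where $J$ is a constant. For $0\le j\le J-2$, *window* $j$ is $W_j=\{i:jB\le i<(j+1)B\}$. Its moment vector $M_j\in\mathbb R^m$ has coordinates
$$M_{j,d}=\frac1B\sum_{i\in W_j}R_i^d,\qquad 1\le d\le m.$$

### 3.3 Test Statistic in Terms of Counts

Draw a fresh sample of size $\mathrm{Poi}(n)$. Given the grid, the bucket counts $N_i\sim\mathrm{Poi}(nw_i)$ are independent. Writing $(N)_e=N(N-1)\cdots(N-e+1)$, define
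$$\hat R_{i,d}=\Big(\frac{K^2u_i}n\Big)^d\sum_{e=0}^d\binom de(-c_i)^e(N_i)_{d-e}(N_{i+1})_e,\qquad \hat M_{j,d}=\frac1B\sum_{i\in W_j}\hat R_{i,d}.\tag{5}$$

## 4 Main Result

**Theorem 4.1.** *Fix $\alpha>0$ and $0<\rho<1$.*

1. *If $\rho>\rho_1(\alpha)$, then $n^*(\alpha,\rho,\infty)<\infty$.*
2. *If $m\ge2$ and $\rho_m(\alpha)<\rho<\rho_{m-1}(\alpha)$, then $n^*(\alpha,\rho,k)=\Theta(k^{3-1/m})$ as $k\to\infty$.*

*The upper bound in item 2 needs only $\rho>\rho_m(\alpha)$, and is attained by Algorithm 1.*

**Algorithm 1: $(\alpha,\rho,k)$-Heavy-Tailed Test.** The constants $J,\gamma,C,B_0$ are chosen in Appendix B.

1. Set $B=\max\{k,B_0\}$, $K=JB$ and $n=\lceil CK^{3-1/m}\rceil$.
2. Use $n$ samples to form the buckets.
3. Use $\mathrm{Poi}(n)$ fresh samples to compute $\hat M_0,\dots,\hat M_{J-2}$ by (5). If this would take more than $2n$ samples, answer arbitrarily.
4. Output HEAVY if $\operatorname{dist}(\hat M_j,\mathcal M_m)>\gamma/2$ for some $j$. Otherwise output LIGHT.

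**Proof Overview.** The lower bound follows from Theorem 5.1, applied with $m-1$. The upper bounds are proved in Appendix B, in four parts.

- *Part 1/4: $R_i$ is an accurate proxy.* Discrete forms of (2) hold without smoothness.
- *Part 2/4: The moments separate the two classes.* If a heavy-tailed density had every $M_j$ close to $\mathcal M_m$, its windows would yield a profile of value larger than the threshold.
- *Part 3/4: $\hat M_j$ is close to $M_j$.* The $R_i$ may be very large, so we bound the error relative to the $m$-th moment.
- *Part 4/4: Above $\rho_1$, scattering costs nothing.* So much heavy mass forces a net decrease of the hazard rate, which a constant number of buckets reveals.

*Remark.* For $\alpha\ge1$, the calculation in Part 4 shows that no member of $\mathcal D$ has heavy mass above $\rho_1$, so item 1 concerns $\alpha<1$. For instance, the hazard rate $\max\{1-\alpha x,\epsilon\}$ has heavy mass tending to $1-e^{-1/(2\alpha)}$ as $\epsilon\to0$. This exceeds $\rho_1$ when $\alpha\le1/4$.

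## 5 Hardness Result

**Theorem 5.1.** *If $m\ge1$ and $\rho<\rho_m(\alpha)$, then $n^*(\alpha,\rho,k)=\Omega(k^{3-1/(m+1)})$. This holds even for continuous, everywhere positive densities. In particular, $n^*(\alpha,\rho,\infty)=\infty$ whenever $\rho<\rho_1(\alpha)$.*

**High level idea:** Choose a profile of value greater than $\rho$, together with matching laws $P_z$ on $[0,1]$. Their common means define a light-tailed base density. We cut most of its support into $\Theta(k)$ blocks, each made of a constant number of cells. On these cells we set $R$ to values drawn from $P_z$ in the light case and from $Q_z$ in the heavy case.

Subtracting the average of the drawn values preserves the density at the ends of a block. Repeating them in mirror order preserves the mass of the block. Both operations are linear, so they preserve moment matching. The correction must be small for *every* outcome, since one cell with $R>1$ would spoil a light instance. Weil's bound provides this guarantee.

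The same construction shows what happens when $R$ may be negative.

**Proposition 5.2.** *If $\mathcal D$ is replaced by the class of all densities on $[0,\infty)$ bounded by $1$, the sample complexity is $k^{3+o(1)}$ for every $\alpha>0$ and $0<\rho<1$.*

Both proofs are in Appendix C.

## Appendix A: Threshold Analysis

**Fact A.1.** *Let $t>t_0>\cdots>t_m$. Put $\lambda_j=\prod_{l\ne j}\frac{t-t_l}{t_j-t_l}$ and $Z=\sum_{j\text{ even}}\lambda_j$. Then*
$$P=\frac1Z\sum_{j\text{ even}}\lambda_j\delta_{t_j},\qquad Q=\frac1Z\Big(\delta_t+\sum_{j\text{ odd}}|\lambda_j|\delta_{t_j}\Big)$$
*are probability laws with the same first $m$ moments.*

*Proof.* The sign of $\lambda_j$ is $(-1)^j$. Lagrange interpolation gives $p(t)=\sum_j\lambda_jp(t_j)$ for every polynomial $p$ of degree at most $m$. Move the odd terms to the left. ∎

**Lemma A.2.** *Let $a>0$ and $m\ge1$.*

1. *Some $m$-light law has an atom of mass $r_m(a)$ at $1+a$.*
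2. *Every $m$-light law $Q$ with mean $\mu$ satisfies $Q[1+a,\infty)\le\mu\,r_{m-1}(a)/(1+a)$.*

*Proof.* For item 1, apply Fact A.1 with $t=1+a$ and $t_j=(1+\cos(j\pi/m))/2$. Interpolating the polynomials $1$ and $s\mapsto T_m(2s-1)$ gives $\sum\lambda_j=1$ and $\sum|\lambda_j|=T_m(1+2a)$. Hence $Z=1/r_m(a)$.

For item 2, let $p(s)=s\,(1+T_{m-1}(2s-1))/2$. This polynomial has degree $m$, satisfies $0\le p(s)\le s$ on $[0,1]$, and is increasing on $[1,\infty)$. If $P$ is a matching law on $[0,1]$, then
$$p(1+a)\,Q[1+a,\infty)\le\mathbf E_Q\,p=\mathbf E_P\,p\le\mu.$$
Finally, $p(1+a)=(1+a)/r_{m-1}(a)$. ∎

**Proof of Theorem 3.1.**

*Continuity.* Let $0<v\le1$ and let $\mathbf Q$ be a profile. Define $Q'_z=\delta_0$ for $z<1-v$, and $Q'_z=Q_s$ when $1-z=v(1-s)$ with $s\in[0,1)$. Then $\sigma_{\mathbf Q'}(z)=v\sigma_{\mathbf Q}(s)$, so $V_\alpha(\mathbf Q')=vV_{\alpha v^2}(\mathbf Q)$. Since $\rho_m$ is non-increasing in $\alpha$,
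$$v\rho_m(\alpha v^2)\le\rho_m(\alpha)\le\rho_m(\alpha v^2).\tag{6}$$
This proves continuity.

*Lower bound.* Take the constant profile given by Lemma A.2(1) with $a=\alpha$. Since $\sigma_{\mathbf Q}\le1$, we get $\rho_m(\alpha)\ge r_m(\alpha)$ for every $\alpha$. Now (6) gives $\rho_m\ge\psi_m$.

*Upper bound.* For any profile, $y(z)=(1-z)/\sigma_{\mathbf Q}(z)$ satisfies $y(0)=1$, $y>0$ and $-y'=\mu/\sigma_{\mathbf Q}$. Hence $\int_0^1\mu/\sigma_{\mathbf Q}\le1$. By Lemma A.2(2),
$$V_\alpha(\mathbf Q)\le\int_0^1\frac\mu{\sigma_{\mathbf Q}}\cdot\frac{\sigma_{\mathbf Q}\,r_{m-1}(\alpha\sigma_{\mathbf Q}^2)}{1+\alpha\sigma_{\mathbf Q}^2}\,dz\le\max_{0\le v\le1}\frac{v\,r_{m-1}(\alpha v^2)}{1+\alpha v^2}.$$
The maximum is attained at some $v>0$, so it is strictly below $\psi_{m-1}(\alpha)$.

*The first threshold.* We have $r_0=1$ and $r_1(a)=1/(1+a)$. The lower and upper bounds therefore coincide:
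$$\rho_1(\alpha)=\max_{0\le v\le1}\frac v{1+\alpha v^2}.\tag{7}$$
The maximum is at $v=\min\{1,\alpha^{-1/2}\}$.

*Asymptotics.* Substitute $v\sqrt\alpha=\sinh(s/m)$. Since $T_m(\cosh u)=\cosh(mu)$, we obtain
$$m\sqrt\alpha\,\psi_m(\alpha)=\max_{0\le s\le m\operatorname{arsinh}\sqrt\alpha}\frac{m\sinh(s/m)}{\cosh^2s}.$$
The function being maximized converges to $s/\cosh^2s$ uniformly on compact sets. It is also at most $\sinh s/\cosh^2s$, which tends to zero as $s\to\infty$. So the maxima converge, and (3) transfers the limit to $\rho_m$. ∎

## Appendix B: Proof of Main Theorem

We condition on a good grid throughout. The notation $o(1)$ refers to $K\to\infty$ with all constants fixed. It is uniform over $f\in\mathcal D$, good grids, and the indices under consideration.

### Part 1/4: $R_i$ is an accurate proxy.

**Lemma B.1.** *The following hold for every index $i$ in a window.*

1. *If $f$ is light-tailed, then $R_i\le1+o(1)$.*
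2. *If $h(x)+\alpha x$ is non-increasing on $[x_i,x_{i+2})$, then $R_i\ge1+\alpha\min\{1,u_iL(z_i)\}^2-o(1)$.*
3. *In all cases, $\log L_i\ge(1-o(1))\sum_{l<i}R_l/(Ku_l)$.*

*Proof.* Let $z\mapsto z'$ be the increasing affine bijection from $[z_i,z_{i+1})$ to $[z_{i+1},z_{i+2})$, and let $x,x'$ be the corresponding quantiles. We have $z'-z=(1+o(1))/K$ and $u_i\ge1/J$. Thus
$$\frac{L(z)}{L(z')}=\frac{1-z'}{1-z}\cdot\frac{h(x')}{h(x)}=\Big(1-\frac{1+o(1)}{Ku_i}\Big)\frac{h(x')}{h(x)}.\tag{8}$$
An upper or lower bound on this ratio that is uniform in $z$ also holds for $L_i/L_{i+1}$, by averaging. If $f$ is light-tailed, then $h(x')\ge h(x)$, and item 1 follows from (4).

For item 2, put $s=\min\{1,u_iL(z_i)\}$. Since $x'-x\ge(z'-z)L(z)$,
$$\frac{h(x')}{h(x)}\le1-\frac{\alpha(x'-x)}{h(x)}\le1-\alpha(z'-z)(1-z)L(z)^2\le1-\frac{(1-o(1))\,\alpha s^2}{Ku_i}.$$
By (8), $L_i/L_{i+1}\le1-(1+\alpha s^2-o(1))/(Ku_i)$. Now apply (4).

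For item 3, sum the inequalities
$$\log\frac{L_{l+1}}{L_l}\ge1-\frac{L_l}{L_{l+1}}=\frac{R_l}{(Kw_l)\,Ku_l}$$
and use $L_0\ge1$. ∎

### Part 2/4: The moments separate the two classes.

Write $D_j=\operatorname{dist}(M_j,\mathcal M_m)$.

**Lemma B.2.** *Suppose $\rho>\rho_m(\alpha)$. There are constants $J$ and $\gamma\in(0,1]$ such that the following hold whenever $B\ge k$ and $B$ exceeds a sufficiently large constant. If $f$ is light-tailed, then $\max_jD_j=o(1)$. If $f$ is $(\alpha,\rho,k)$-heavy-tailed, then $\max_jD_j>\gamma$.*

*Proof.* In the light case, Lemma B.1(1) shows that truncating each $R_i$ at $1$ changes the moments by $o(1)$.

For the heavy case, use continuity to choose $\alpha'\in(0,\alpha)$ and $\epsilon>0$ with $\rho_m(\alpha')<\rho-2\epsilon$. Fix a finitely supported law $U$ on $[0,1]$ whose moment vector $M_U$ is the center of a closed ball of radius $c\in(0,1]$ contained in $\mathcal M_m$. We will take $J$ large, and we set $\gamma=c/J$. Suppose for contradiction that $f$ is heavy-tailed and that $D_j\le\gamma$ for all $j$.

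*Building a profile.* Let $E_j$ be the empirical law of $(R_i)_{i\in W_j}$, and put $Q^j=(1-1/J)E_j+U/J$. Write $M_j=M+\xi$ with $M\in\mathcal M_m$ and $\|\xi\|\le\gamma$. The moment vector of $Q^j$ is
$$\Big(1-\frac1J\Big)M+\frac1J\big(M_U+(J-1)\xi\big)\in\mathcal M_m.$$
So we obtain an $m$-profile $\mathbf Q$ by using $Q^j$ on $[j/J,(j+1)/J)$ for $j\le J-2$, and $\delta_0$ on the last interval. The mean $\mu_j\in[0,1]$ of $Q^j$ satisfies $M_{j,1}\ge\mu_j-1/J$.

Call window $j$ *early* if $(j+1)/J\le1-\epsilon$. Call $i\in W_j$ a *witness* if $j$ is early, $i>jB$, and buckets $i$ and $i+1$ lie in a single heavy interval.

*Each witness contributes to the value.* Let $i\in W_j$ be a witness and let $z\in[j/J,(j+1)/J)$. Since $L(z_i)\ge L_{jB}$, Lemma B.1(3) gives
$$\log L(z_i)\ge(1-o(1))\sum_{j'<j}\frac{M_{j',1}}{J-j'}\ge\int_0^z\frac{\mu(s)}{1-s}\,ds-O_\epsilon(1/J)-o(1).$$
The second step uses $M_{j',1}\ge\mu_{j'}-1/J$, and the fact that $1/(1-s)$ is bounded and Lipschitz on $[0,1-\epsilon]$. Since $|u_i-(1-z)|\le1/J$, it follows that
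$$u_iL(z_i)\ge\big(1-O_\epsilon(1/J)-o(1)\big)\,\sigma_{\mathbf Q}(z).$$
Here $\epsilon\le\sigma_{\mathbf Q}(z)\le1$. If $J$ and then $B$ are large enough, Lemma B.1(2) gives
$$R_i\ge1+\alpha'\sigma_{\mathbf Q}(z)^2\qquad\text{for all }z\in[j/J,(j+1)/J).$$
Each witness therefore contributes $(1-1/J)/(BJ)=(1-1/J)/K$ to $V_{\alpha'}(\mathbf Q)$.

*Counting witnesses.* The early windows cover mass at least $1-\epsilon-1/J-o(1)$. Hence at least $(\rho-\epsilon-1/J-o(1))K$ of their buckets meet a heavy interval. For each heavy interval, discard the first bucket and the last two buckets that meet it. This removes at most $3k\le3K/J$ indices. Also discard the first index of each window. All remaining indices are witnesses, so
$$\rho_m(\alpha')\ge V_{\alpha'}(\mathbf Q)\ge\rho-\epsilon-5/J-o(1).$$
For $J>5/\epsilon$ and large $B$, this contradicts $\rho_m(\alpha')<\rho-2\epsilon$. ∎

### Part 3/4: $\hat M_j$ is close to $M_j$.

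**Lemma B.3.** *Let $n\ge CK^{3-1/m}$ with $C\ge10$ and $K$ large, and put $A_j=1+M_{j,m}$. For $1\le d\le m$,*
$$\mathbf E\hat M_{j,d}=M_{j,d},\qquad \operatorname{Var}\hat M_{j,d}=O_m(J/C)\cdot A_j^2.$$

*Proof.* Put $a=K^2u_i/n$ and
$$G(t)=(1+at)^{N_i}(1-ac_it)^{N_{i+1}}=\sum_{d\ge0}\hat R_{i,d}\frac{t^d}{d!}.$$
The Poisson generating function gives
$$\mathbf EG(t)=\exp(tR_i),\qquad \mathbf E\,G(s)G(t)=\exp\big((s+t)R_i+st\,v_i\big),$$
where $v_i=K^4u_i^2(w_i+c_i^2w_{i+1})/n$. Comparing coefficients,
$$\mathbf E\hat R_{i,d}=R_i^d,\qquad \operatorname{Var}\hat R_{i,d}=\sum_{e=1}^d\binom de^2e!\,v_i^eR_i^{2(d-e)}.$$
For large $K$ we have $w_i,w_{i+1}\le2/K$ and $c_i\le w_i/w_{i+1}\le2$. Hence $v_i\le\nu K^{1/m}$, where $\nu=10/C\le1$.

Put $\tilde R_i=\max\{1,R_i\}$. Then $\sum_{i\in W_j}\tilde R_i^m\le BA_j$, and in particular $\tilde R_i\le(KA_j)^{1/m}$. For $1\le e\le d\le m$,
$$v_i^eR_i^{2(d-e)}\le\nu K^{e/m}\tilde R_i^{m-e}\tilde R_i^m\le\nu KA_j\tilde R_i^m.$$
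The estimators $\hat R_{i,d}$ and $\hat R_{i',d}$ are independent when $|i-i'|\ge2$. Thus
$$\operatorname{Var}\hat M_{j,d}\le\frac3{B^2}\sum_{i\in W_j}\operatorname{Var}\hat R_{i,d}=O_m(\nu JA_j^2).\qquad∎$$

We can now prove that Algorithm 1 is correct. Since $m\ge2$, we have $n\ge K^{5/2}$, so the grid is good with probability $1-o(1)$. The Poisson sample has size at most $2n$ with probability $1-o(1)$.

Choose $C$ large. By Chebyshev's inequality and a union bound over fewer than $mJ$ coordinates, with probability at least $0.95$,
$$\|\hat M_j-M_j\|\le\frac\gamma{10}A_j\le\frac\gamma{10}(2+D_j)\qquad\text{for all }j.$$
The last inequality holds because $\mathcal M_m\subseteq[0,1]^m$.

Now apply Lemma B.2. In the light case, every $\hat M_j$ is within $\gamma/5+o(1)$ of $\mathcal M_m$. In the heavy case, some $\hat M_j$ is at distance at least $0.9D_j-0.2\gamma>\gamma/2$. Taking $B_0$ large gives success probability at least $9/10$, with at most $3n=O(k^{3-1/m})$ samples.

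### Part 4/4: Above $\rho_1$, scattering costs nothing.

Suppose $\rho>\rho_1(\alpha)$, and choose $\epsilon>0$ with $(1+\epsilon)\rho_1+2\epsilon<\rho$.

**Lemma B.4.** *If $f$ is $(\alpha,\rho,\infty)$-heavy-tailed, then $\sigma(z)>(1+\epsilon)L(\epsilon)$ for some $z\in[\epsilon,1-\epsilon]$.*

*Proof.* Suppose not. On this interval write $\sigma=(1+\epsilon)L(\epsilon)v$, where $v\le1$ and $v\le\sigma$. By (7),
$$\frac\sigma{1+\alpha\sigma^2}\le(1+\epsilon)L(\epsilon)\frac v{1+\alpha v^2}\le(1+\epsilon)L(\epsilon)\rho_1.$$
The function $1/L$ is non-increasing, with derivative $-R/\sigma$ almost everywhere. Hence $\int_\epsilon^1R/\sigma\le1/L(\epsilon)$. At almost every heavy quantile we have $R\ge1+\alpha\sigma^2$, by (2). Therefore
$$\rho-2\epsilon\le\int_\epsilon^{1-\epsilon}\frac R\sigma\cdot\frac\sigma{1+\alpha\sigma^2}\,dz\le(1+\epsilon)\rho_1,$$
which contradicts the choice of $\epsilon$. ∎

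The tester takes a large constant $K$ and forms the buckets from $\lceil K^{5/2}\rceil$ samples. It outputs HEAVY if and only if
$$u_i\ell_i>(1+\epsilon/2)\,\ell_0\qquad\text{for some }i\le(1-\epsilon/2)K.$$
On a good grid, $\ell_i/\ell_0=(1+o(1))L_i/L_0$.

If $f$ is light-tailed, then $\sigma$ is non-increasing, so $(1-z)L(z)\le L(0)\le L_0$. This gives $u_iL_i\le(1+o(1))L_0$ for all the tested indices, and the output is LIGHT.

If $f$ is heavy-tailed, take $z$ from Lemma B.4 and the first $i$ with $z_i\ge z$. Then $L_i\ge L(z)$, $u_i=(1+o(1))(1-z)$ and $L_0\le L(\epsilon)$. Hence $u_iL_i\ge(1+\epsilon-o(1))L_0$, and the output is HEAVY. This proves item 1 and completes the upper bounds. ∎

## Appendix C: Proofs of the Hardness Results

### C.1 Balanced $m$-wise Independent Sequences

**Lemma C.1.** *Fix $m\ge1$ and $\eta>0$. For every sufficiently large prime $q$ and every finitely supported law $P$ on $\mathbb R$, there are $m$-wise independent variables $Y_1,\dots,Y_q$, each with law $P$, such that the empirical frequency of every atom is always within $\eta$ of its probability.*

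*Proof.* Let $p$ be a uniformly random monic polynomial of degree $m$ over $\mathbb F_q$, with values represented in $\{0,\dots,q-1\}$. By interpolation, its values at any $m$ distinct points are independent and uniform. Put $U_j=(p(j)+\xi_j)/q$, where the $\xi_j$ are uniform on $[0,1)$ and independent of each other and of $p$. The $U_j$ are then $m$-wise independent and uniform on $[0,1)$.

For every outcome and every integer $1\le t<q$, Weil's bound applied to $tp$ gives
$$\Big|\frac1q\sum_je^{2\pi itU_j}\Big|\le\frac{m-1}{\sqrt q}+\frac{2\pi t}q.$$
Apply the Erdős–Turán inequality with $H$ large and then $q$ large. It shows that the empirical frequency of every interval is within $\eta$ of its length.

Finally, partition $[0,1)$ into intervals whose lengths are the masses of the atoms of $P$, and let $Y_j$ be the atom whose interval contains $U_j$. ∎

### C.2 Proof of Theorem 5.1

Here $o(1)$ refers to $k\to\infty$.

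**A profile with margins.** By continuity there are $\alpha'>\alpha$, $\zeta>0$ and an $m$-profile with $V_{\alpha'}>\rho+2\zeta$. On each of its pieces choose a matching law $P_z$ on $[0,1]$. Apply the map $t\mapsto\theta+(1-2\theta)t$ to every $P_z$ and $Q_z$, where $\theta>0$ is small. The moments still match. Now $P_z$ is supported in $[\theta,1-\theta]$ and $Q_z$ in $[\theta,\infty)$.

As $\theta\to0$, the finitely many atoms converge to their original positions, and $\sigma_{\mathbf Q}$ converges to the original function uniformly on $[0,1-\zeta]$. On that interval, $(\alpha'-\alpha)\sigma_{\mathbf Q}^2\ge(\alpha'-\alpha)\zeta^2$. So for a sufficiently small fixed $\theta$, the new profile satisfies
$$\int_0^{1-\zeta}Q_z\big[\,1+\alpha\sigma_{\mathbf Q}(z)^2+\theta,\infty\big)\,dz>\rho+\zeta.\tag{9}$$
For $z\ge1-\zeta$, reset $P_z=Q_z=\delta_1$.

**The base density.** Define $f_0$ by its quantile function
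$$F_0^{-1}(z)=\int_0^z\frac{\sigma_{\mathbf Q}(s)}{1-s}\,ds.$$
This density is continuous, positive and piecewise $C^1$, with $f_0(0)=1$. Its proxy is $\mu(z)$ and its reciprocal hazard rate is $\sigma_{\mathbf Q}(z)$. It is exponential beyond $X=F_0^{-1}(1-\zeta)$.

Put $\omega=f_0^2/\bar F_0$. By (1), $-f_0'(x)=\mu(F_0(x))\,\omega(x)$. The functions $f_0$, $\bar F_0$ and $\omega$ are continuous and bounded away from zero on $[0,X]$.

**Construction of classes.** The profile splits $[0,X)$ into a constant number $N$ of intervals, on each of which the pair $(P,Q)$ is fixed. Apply Lemma C.1 to these finitely many laws, with one fixed prime $q$. Take $\eta$ so small that, for each law and every outcome:

- the average $\bar Y$ is within $\theta/4$ of the mean $\mu$;
- the empirical law of $(Y_j)$ is within $\zeta/2$ of the true law in total variation.

Split each of the $N$ intervals into $\lfloor k/(2qN)\rfloor$ equal *blocks*, and each block into $2q$ equal *cells*. There are at most $k$ cells, each of length $\Theta(1/k)$.

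Independently for each block, draw $Y_1,\dots,Y_q$ from Lemma C.1. Use $P$ for the light class and $Q$ for the heavy class. On a block with left endpoint $b$, let $g$ be the continuous function with $g(b)=0$ and
$$g'=-\omega(b)\,(Y_j-\bar Y)\qquad\text{on cells }j\text{ and }2q+1-j,\quad 1\le j\le q.$$
Then $g$ vanishes at the midpoint of the block and is odd about it. So $g$ vanishes at both endpoints and has integral zero. Also $\|g\|_\infty=O(1/k)$, and $g$ is the same linear function of $(Y_j)$ in both classes.

Put $g=0$ beyond $X$, and set $f=f_0+g$. For large $k$ this is a continuous, positive, piecewise $C^1$ density with $f(0)=1$.

**Every instance is valid.** On $[0,X]$ we have $f=(1+o(1))f_0$ and $\bar F=(1+o(1))\bar F_0$. By (1), inside a cell carrying $Y_j$ the proxy of $f$ is
$$R=(1+o(1))\,\frac{\mu\,\omega(x)+\omega(b)(Y_j-\bar Y)}{\omega(x)}=Y_j+\mu-\bar Y+o(1).$$
For large $k$, therefore,
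$$|R-Y_j|\le\theta/2.\tag{10}$$
In both classes $R>0$, so $f\in\mathcal D$. In the light class $R\le1$, so $f$ is light-tailed.

In the heavy class, let $\sigma_*$ be the infimum of $\sigma_{\mathbf Q}\circ F_0$ on a block. Mark a cell of that block if $Y_j\ge1+\alpha\sigma_*^2+\theta$. Since $1/h=\sigma_*+o(1)$ on the block, (10) and (2) give $h'<-\alpha$ inside every marked cell.

The fraction of marked cells in a block is at least $Q[1+\alpha\sigma_*^2+\theta,\infty)-\zeta/2$. The block has the same mass under $f$ as under $f_0$, and its cells have equal masses up to a factor $1+o(1)$. By (9), the marked cells have total mass at least $\rho+\zeta/2-o(1)$. Hence $f$ is $(\alpha,\rho,k)$-heavy-tailed for large $k$.

**Proof of indistinguishability.** Suppose we observe a Poisson process of intensity $nf$, where $n=ck^{3-1/(m+1)}$ and $c$ is a small constant. Under either class, its restrictions to the blocks and to $[X,\infty)$ are independent. The restriction to $[X,\infty)$ has the same law in both classes.

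Fix a block. Let $\mathbf E_0$ and $\Pr_0$ refer to the process of intensity $nf_0$ on it, with points $X_l$. Since $\int g=0$, the likelihood ratio for a given $g$ is $\Lambda_g=\prod_l\big(1+g(X_l)/f_0(X_l)\big)$. We use the identity
$$\mathbf E_0\prod_l\phi(X_l)=\exp\Big(n\int(\phi-1)f_0\Big).\tag{11}$$
Writing $\langle g,\tilde g\rangle=\int g\tilde g/f_0$ over the block, it gives $\mathbf E_0\Lambda_g\Lambda_{\tilde g}=\exp(n\langle g,\tilde g\rangle)$. Moreover,
$$|n\langle g,\tilde g\rangle|\le\tau:=C_1n/k^3=C_1c\,k^{-1/(m+1)},$$
where $C_1$ does not depend on $c$.

Let $\Pi_P,\Pi_Q$ be the two laws of $g$, and let $\Lambda_P,\Lambda_Q$ be the corresponding averages of $\Lambda_g$. Put $\Pi=\Pi_P-\Pi_Q$ and $\Delta=\Lambda_P-\Lambda_Q$. Then
$$\mathbf E_0\Delta^2=\sum_{d\ge0}\frac{n^d}{d!}\iint\langle g,\tilde g\rangle^d\,d\Pi(g)\,d\Pi(\tilde g).$$
For fixed $\tilde g$, the integrand is a polynomial of degree at most $d$ in $(Y_j)$. If $d\le m$, its expectation is the same in both classes, by $m$-wise independence and moment matching. These terms vanish, so for large $k$,
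$$\mathbf E_0\Delta^2\le4\sum_{d>m}\frac{\tau^d}{d!}\le4\tau^{m+1}.\tag{12}$$

Next we show that $\Lambda_P$ is rarely small. Put $t=2\log_2k$, so that $t\|g/f_0\|_\infty=o(1)$. By (11), $\int g=0$ and Taylor's theorem,
$$\mathbf E_0\Lambda_g^{-t}=\exp\Big(n\int\big[(1+g/f_0)^{-t}-1+tg/f_0\big]f_0\Big)\le\exp\big(O(t^2\tau)\big)\le2$$
for large $k$. Jensen's inequality gives $\mathbf E_0\Lambda_P^{-t}\le2$. By Markov's inequality,
$$\Pr\nolimits_0[\Lambda_P<1/2]\le2\cdot2^{-t}=2k^{-2}.\tag{13}$$

The quantity $(\sqrt{\Lambda_P}-\sqrt{\Lambda_Q})^2$ is at most $2\Delta^2$ when $\Lambda_P\ge1/2$. It is always at most $|\Delta|\le2\Delta^2+1$. By (12) and (13), the squared Hellinger distance on one block satisfies
$$\mathbf E_0\big(\sqrt{\Lambda_P}-\sqrt{\Lambda_Q}\big)^2\le8\tau^{m+1}+2k^{-2}.$$
Squared Hellinger distance is subadditive over products, and it bounds the square of the total variation distance. There are at most $k$ blocks, so the two laws of the whole process satisfy
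$$d_{TV}^2\le8(C_1c)^{m+1}+2/k\le0.01$$
for small $c$ and large $k$.

The process contains at least $n/2$ points with probability $1-o(1)$. Taken in random order, its points are i.i.d. samples from $f$. A tester using at most $n/2$ samples would therefore give $d_{TV}\ge0.8-o(1)$, a contradiction.

The statement for $k=\infty$ follows because $n^*$ is non-decreasing in $k$. ∎

### C.3 Proof of Proposition 5.2

**Lower bound.** Fix any $m\ge1$. Apply Fact A.1 with $t=2+4\alpha$, $t_0=1/2$ and $t_j=-A^j$ for $1\le j\le m$. As $A\to\infty$, the product formula gives
$$\lambda_0\to1,\qquad \lambda_1=O(A^{-1}),\qquad \lambda_j=O(A^{-j-1})\quad(j\ge2).$$
Thus $P$ is supported in $(-\infty,1/2]$, its mean $\mu$ tends to $1/2$, and $Q(\{t\})\to1$. Fix $A$ and $\zeta$ so that $0<\mu<1$ and $(1-\zeta)Q(\{t\})>\rho+\zeta$.

Take the base density with $L(z)=2(1-z)^{-\mu}$ for $z\le1-\zeta$, continued with constant hazard rate. It is bounded by $1/2$ and has $\sigma\le2$. Run the construction of Section C.2 with this pair $(P,Q)$ and $\theta=1/2$.

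For large $k$ the perturbed densities are positive and bounded by $1$, although they need not be monotone. Estimate (10) still holds, so the light instances are light-tailed. Every cell with $Y_j=t$ is marked, so the heavy instances are $(\alpha,\rho,k)$-heavy-tailed. The indistinguishability proof is unchanged. We obtain the lower bound $\Omega(k^{3-1/(m+1)})$ for every $m$.

**Upper bound.** Form $K=\lceil Ck/\rho\rceil$ buckets, with $C$ large. The grid is still good with high probability, since DKW does not need a monotone density.

For a bucket $[x_i,x_{i+1})$ with midpoint $y$, let $p,p'$ be the masses of its left and right halves, and let $H,H'$ be the integrals of $h$ over them. Put
$$\Gamma_i=\bar F(x_i)(p'-p)+p^2=\bar F(y)^2-\bar F(x_i)\bar F(x_{i+1})=\bar F(y)^2\big(1-e^{H-H'}\big).$$
In the light case, every $\Gamma_i\ge0$.

In the heavy case, some heavy interval has mass at least $\rho/(2k)$ within $\{\bar F\ge\rho/2\}$, so it contains a whole bucket in that region. For this bucket, $H-H'\ge\alpha\ell_i^2/4\ge\alpha w_i^2/4$. Hence $\Gamma_i\le-c'K^{-2}$ for a constant $c'=c'(\alpha,\rho)>0$.

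For any constant $\epsilon>0$, Chernoff bounds show that $O(K^3\log K)$ fresh samples estimate all the half-bucket masses within $\epsilon K^{-2}$, and all the values $\bar F(x_i)$ within $\epsilon K^{-1}$, with probability at least $0.95$. Each $\Gamma_i$ is then known within $O(\epsilon K^{-2})$. For small $\epsilon$, comparing the smallest estimate with $-c'K^{-2}/2$ distinguishes the two cases. ∎
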